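\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\one}{{\bf 1}}
\newcommand{\ee}{{\bf e}}
\newcommand{\PP}{{\cal P}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\SC}{\mathit{SC}}

\title{On the indeterminacy of limit rankings for walk-based\\
network centrality measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benzi and Klymko showed that, on a connected nonbipartite graph, the
centrality rankings defined by a power series $f$ with positive coefficients
tend to the eigenvector ranking at the upper end of the parameter range,
provided that $f$ is entire or diverges at its radius of convergence. We
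determine how far this conclusion can fail for the remaining series. Call a
collection of node pairs \emph{free} if, on one fixed graph, the choice of $f$
can order each pair either way in the limit, independently and by a fixed
factor $\kappa>1$. We construct trees of bounded degree with $n$ nodes and
$\Omega(n^{2/3})$ free pairs for both total communicability and subgraph
centrality, as well as nonbipartite examples. For simple, connected,
undirected graphs, total communicability never has more than
$O(n^{2/3}\log^2 n)$ free pairs. For subgraph centrality on bipartite graphs
of bounded degree the upper bound is $O(n^{2/3})$, so the construction has the
optimal order. A spectral gap lowers the sharp exponent for total
communicability to $1/2$, which is attained even when one eigenvalue is of
order $n$ and all the others are bounded. A single triangle can raise the
exponent for subgraph centrality to $1$.
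\end{abstract}

\section{Introduction}
A common way to rank the nodes of a network is to count the walks that leave
each node, or that leave it and return, with a weight that depends on the
length of the walk. Katz centrality \cite{Katz}, subgraph centrality \cite{ER}
and total communicability \cite{BK13} are all of this kind. If $A$ is the
adjacency matrix, the scores are the row sums or the diagonal entries of a
matrix $f(tA)$, where $f$ is a power series and $t>0$ is a parameter
\cite{EH,REG}. Since the network itself prescribes neither $f$ nor $t$, one
would like to know how much of the ranking depends on these choices.

Benzi and Klymko \cite{BK} studied the two ends of the parameter range. For
every $f$ with positive coefficients, small values of $t$ reproduce the
ranking by degree. At the upper end one obtains eigenvector centrality,
provided that $f$ is entire or diverges at its radius of convergence. They
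point out, with the dilogarithm as an example, that some admissible series
satisfy neither condition, and their theorem does not describe the upper limit
for these. One might hope that the condition could be dropped. Failing that,
the limit might still belong to a short list of rankings determined by the
graph, at least when the spectral gap is large.

In this paper we show that none of this is true, and we measure the extent of
the failure. We count the pairs of nodes that can be ordered independently, in
the limit, by the choice of $f$. We require the two scores in each pair to
differ by a fixed factor $\kappa>1$, so that the breaking of near-ties does
not count. Our main result is a construction of trees of bounded degree, and
of nonbipartite variants, with $n$ nodes and $\Omega(n^{2/3})$ such pairs.
One graph can therefore have $2^{\Omega(n^{2/3})}$ limit rankings, any two of
which disagree decisively.

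We also prove that, among simple connected undirected graphs, the exponent
$2/3$ is optimal for total communicability, and for subgraph centrality when
the graph is bipartite. The spectral gap and the presence of triangles, which
in \cite{BK} affect the speed of convergence, turn out to change the exponent.

The paper is arranged as follows. Section 2 fixes notation. Section 3 recalls
the limit theorem, shows that its hypothesis on $f$ is necessary, and defines
free pairs. Section 4 contains the lemmas used for the upper bounds. The
construction and the upper bounds are in section 5. Section 6 treats the
spectral gap, triangles, and the case $\kappa=1$. We interpret the results in
section 7, review related work in section 8, and conclude in section 9.

\section{Background and definitions}
Throughout, $G$ is a simple, unweighted, connected, undirected graph with
$n\ge2$ nodes, diameter $D$ and adjacency matrix $A$. The degree of node $i$
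is $d_i$. The eigenvalues of $A$ are
$\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-\lambda_1$, with orthonormal
eigenvectors ${\bf q}_1>{\bf 0},{\bf q}_2,\dots,{\bf q}_n$, and
$1\le\lambda_1\le\max_i d_i<n$. The matrix $A$ is primitive exactly when $G$
is not bipartite. The entries of ${\bf q}_1$ at adjacent nodes differ by a
factor of at most $\lambda_1$, so
\begin{equation}\label{perron}
q_1(i)^2\ge\lambda_1^{-2D}/n\qquad\text{for all }i.
\end{equation}
We measure the distance of an eigenvalue from $\pm\lambda_1$ by
\[
y_j=\log(\lambda_1/|\lambda_j|)\in[0,\infty].
\]

We write $\one$ for the vector of ones and $\ee_i$ for the $i$th coordinate
vector. Inequalities between vectors or matrices are entrywise. The
\emph{total $g$-communicability} and the \emph{$g$-subgraph centrality} of
node $i$ are
\[
\TC_i(g)=[g(A)\one]_i,\qquad \SC_i(g)=[g(A)]_{ii}.
\]
A \emph{walk polynomial} is a polynomial with nonnegative coefficients. For
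such a polynomial,
\begin{equation}\label{l1l2}
\|g(A)\ee_i\|_2\le\|g(A)\ee_i\|_1=\TC_i(g).
\end{equation}

\section{Limit rankings of functional centrality measures}

\subsection{Admissible functions}
As in \cite{BK}, let $\PP$ be the class of series $f(z)=\sum_{k\ge0}c_kz^k$
with all $c_k>0$ and with radius of convergence $R_f>0$. The parameter ranges
over $0<t<t^*=R_f/\lambda_1$. The subclass $\PP_\infty$ consists of the entire
functions, and $\PP^\infty$ of the series with $R_f<\infty$ and
$\sum c_kR_f^k=\infty$. By Theorem 5.1 of \cite{BK} and its proof, if $A$ is
primitive and $f\in\PP_\infty\cup\PP^\infty$, then as $t\to t^*-$,
\begin{equation}\label{BKlimit}
\frac{[f(tA)\one]_i}{f(t\lambda_1)}\to({\bf q}_1^T\one)\,q_1(i),\qquad
\frac{[f(tA)]_{ii}}{f(t\lambda_1)}\to q_1(i)^2.
\end{equation}

We denote the remaining class by
$\PP_0=\PP\setminus(\PP_\infty\cup\PP^\infty)$. For $f\in\PP_0$ the sum
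$\sum c_kR_f^k$ is finite and $\|t^*A\|_2=R_f$, so $f(tA)\to f(t^*A)$. The row
sums and the diagonal entries of $f(t^*A)$ are the \emph{limit scores} of $f$.
We first check that the eigenvector limit extends to no member of this class.

\begin{proposition}\label{necessary}
For every $f\in\PP_0$ there is a nonbipartite graph with nodes $u,v$ such that
$q_1(u)<q_1(v)$, while both limit scores of $u$ exceed those of $v$.
\end{proposition}

\begin{proof}
Take a path $x_0x_1x_2vu$, attach two leaves to $u$, and make $x_0$ a node of a
clique of size $n-6$. Then $\lambda_1\ge n-7$, and for large $n$ we have
$q_1(v)=(\lambda_1-2/\lambda_1)q_1(u)>q_1(u)$.

Let $x\in\{u,v\}$. For each $k\le3$, at most $27$ walks of length $k$ start at
$x$. Hence $\|A^k\ee_x\|_2\le27\lambda_1^{k-3}$ for $k\ge3$, and the $1$-norm
is at most $\sqrt n$ times as large. The numbers $a_k=c_kR_f^k$ are summable,
so as $n\to\infty$ the two limit scores of $x$ are
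\[
a_0+a_1d_x\lambda_1^{-1}+O(\lambda_1^{-2})\qquad\text{and}\qquad
a_0+a_2d_x\lambda_1^{-2}+O(\lambda_1^{-3}).
\]
Since $d_u=3$ and $d_v=2$, the claim follows.
\end{proof}

\subsection{Free pairs}
The next definition measures how much of the limit ranking is left to the
choice of $f$. It is modeled on the fat-shattering dimension of learning
theory \cite{KS}.

\begin{definition}\label{free}
Let $\kappa\ge1$. The node pairs $(u_1,v_1),\dots,(u_m,v_m)$ are
\emph{$\kappa$-free for $\TC$} if for every $\sigma\in\{-1,1\}^m$ there is an
$f\in\PP_0$ whose limit scores ${\bf s}=f(t^*A)\one$ satisfy
\begin{equation}\label{pattern}
s(v_j)>\kappa\,s(u_j)\ \text{ if }\sigma_j=1,\qquad
s(u_j)>\kappa\,s(v_j)\ \text{ if }\sigma_j=-1.
\end{equation}
The largest such $m$ is denoted by $\dim_\kappa^{\TC}(G)$. Using the diagonal
of $f(t^*A)$ instead, we obtain $\kappa$-free pairs for $\SC$ and the number
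$\dim_\kappa^{\SC}(G)$.
\end{definition}

Free pairs form a forest, because scores cannot increase all the way around a
cycle. Both dimensions are thus at most $n-1$. If $\PP_0$ were replaced by
$\PP_\infty\cup\PP^\infty$, with the normalized limits (\ref{BKlimit}), both
would be zero on every nonbipartite graph.

\begin{lemma}\label{closure}
The following sets of matrices have the same closure:
\begin{enumerate}[(i)]
\item the matrices $f(t^*A)$ with $f\in\PP_0$;
\item the matrices $f(tA)$ with $f\in\PP$ and $0<t<t^*$;
\item the matrices $p(A)$ with $p$ a walk polynomial.
\end{enumerate}
Consequently, any of them may be used in Definition \ref{free}.
\end{lemma}

\begin{proof}
Truncating the series approximates the matrices in (i) and (ii) by those in
(iii). Conversely, let $p$ be a walk polynomial and let $\delta\to0+$. The
series $p(z)+\delta\sum_k(z/\lambda_1)^k/(k+1)^2$ lies in $\PP_0$ and has
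$t^*=1$. The function $p(z)+\delta e^z$ lies in $\PP$ and can be used with
$t=1$. The last assertion holds because the inequalities (\ref{pattern}) are
strict.
\end{proof}

From now on we work with walk polynomials.

\section{Auxiliary results}
The lemmas of this section are needed only for the upper bounds.

\subsection{Eigenvalues of nearly maximal modulus}
The first lemma follows from the net argument of Jiang, Tidor, Yao, Zhang and
Zhao \cite[Lemmas 4.2 and 4.3]{JTYZZ}. We include the short proof.

\begin{lemma}\label{net}
For every integer $r\ge1$, at most $2+2n/r$ indices $j$ satisfy
$y_j<\lambda_1^{-2r}/(2r)$. If $r\ge D$, at most two do.
\end{lemma}

\begin{proof}
Fix a root and group the nodes by their distance from it modulo $r$. Let $U$
be the smallest group together with the root. Then $|U|\le1+n/r$, and every
node is within distance $r$ of $U$. If $r\ge D$, let $U$ be the root alone.

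Let $A'$ be $A$ with the rows and columns in $U$ set to zero. Every node lies
on a closed walk of length $2r$ that meets $U$, so $(A')^{2r}+I\le A^{2r}$.
Hence $\|A'\|_2^{2r}\le\lambda_1^{2r}-1$. By interlacing, all but at most
$2|U|$ eigenvalues of $A$ have modulus at most $\|A'\|_2$. For these,
$e^{-2ry_j}\le1-\lambda_1^{-2r}$, and so $2ry_j\ge\lambda_1^{-2r}$.
\end{proof}

\subsection{Concave functions and exponential sums}
If $g$ is a walk polynomial with $g(\lambda_1)=1$, then
$h(y)=g(\lambda_1e^{-y})$ is a finite sum
\begin{equation}\label{expsum}
h(y)=\sum_{k\ge0}a_ke^{-ky},\qquad a_k\ge0,\qquad\sum_k a_k=1,
\end{equation}
over integers $k$. We put $h(\infty)=a_0$. The function $-\log h$ is
nondecreasing, and it is concave by H\"older's inequality. Since the exponents
are integers,
\begin{equation}\label{tail}
0\le h(L)-h(y)\le e^{-L}\qquad\text{for }0\le L\le y\le\infty.
\end{equation}

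We use the following case of a theorem of Bronshtein \cite{Br}: for
$0<\varepsilon\le1$, the concave functions on $[0,1]$ with modulus and
Lipschitz constant at most $1$ can be covered by
$\exp(O(\varepsilon^{-1/2}))$ balls of radius $\varepsilon$ in the uniform
norm.

\begin{lemma}\label{entropy}
Let $\gamma,L,\Delta>0$ and let $J\ge1$ be an integer. The nondecreasing
concave functions $F:[0,\infty)\to[0,L]$ can be divided into
$\exp\bigl(O(J+\sqrt{JL/\Delta}\,)\bigr)$ classes so that two functions in the
same class differ by at most $\Delta$ on $[\gamma,2^J\gamma]$.
\end{lemma}

\begin{proof}
By scaling we may take $\Delta=2$. Record the integers
$N_i=\lfloor F(2^i\gamma)\rfloor$ for $-1\le i<J$. They are nondecreasing, so
the number of records is at most
\[
\binom{\lfloor L\rfloor+J+1}{J+1}\le
\Bigl(e\bigl(1+\tfrac{L}{J+1}\bigr)\Bigr)^{J+1}
=\exp\bigl(O(J+\sqrt{JL}\,)\bigr).
\]
For $0\le i<J$, concavity shows that the function
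$y\mapsto F(2^i\gamma(1+y))-F(2^i\gamma)$ on $[0,1]$ has modulus and Lipschitz
constant at most $E_i=2(N_i-N_{i-1}+1)$. It therefore lies in one of
$\exp(O(\sqrt{E_i}\,))$ balls of radius $1/2$, which we also record. We have
$\sum E_i\le2(L+J)$, and so $\sum\sqrt{E_i}\le\sqrt{2J(L+J)}$. Two functions
with the same record differ by at most $2$ on $[\gamma,2^J\gamma]$.
\end{proof}

The spectral expansion of total communicability has terms of both signs, and
it calls for much higher accuracy than concavity provides at this cost. We
obtain that accuracy from analyticity.

\begin{lemma}\label{sparse}
Let $h$ be as in (\ref{expsum}). Let $0<\gamma\le1\le L$, let $b\ge1$ be an
integer, put $J=1+\lfloor\log_2(L/\gamma)\rfloor$, and let
${\cal Y}\subset[0,\gamma)$ be finite. There is a sum $\tilde h$ of the form
(\ref{expsum}), using only $O(|{\cal Y}|+bJ+\sqrt{bJL}\,)$ of the exponents of
$h$, such that
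\[
|\tilde h-h|\le e^{-b}h+e^{-L}\qquad\text{on }{\cal Y}\cup[\gamma,\infty].
\]
\end{lemma}

\begin{proof}
Let $F=-\log h$, and let $y_*$ be the largest $y\in[0,L]$ with $F(y)\le L$.
Cover $[\gamma,y_*]$, if it is nonempty, by the blocks $[Y,2Y]$ with
$Y=2^i\gamma\le y_*$ and $i\ge0$. There are at most $J$ blocks. Call a
subinterval $[c-r,c+r]$ of a block \emph{good} if
\[
r\,\bigl(F'(c-2r)-F'(c+2r)\bigr)\le b.
\]
Starting from each block, bisect every interval that is not good.

In the block $[Y,2Y]$, the intervals of depth $i$ have $r=2^{-i-1}Y$. Their
doubles $[c-2r,c+2r]$ lie in $[Y/2,\infty)$ and split into two families, each
with disjoint interiors. Since $F'$ is nonnegative and nonincreasing, its
decrements over these doubles add up to at most $2F'(Y/2)$. So at most
$\min\{2^i,2^{-i}E_Y\}$ intervals of depth $i$ are bisected, where
$E_Y=YF'(Y/2)/b$. Summing over $i$, we find that the block is divided into at
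most $1+4\sqrt{E_Y}$ good intervals. Concavity gives
$E_Y\le4(F(Y/2)-F(Y/4))/b$, and hence $\sum_YE_Y\le4L/b$. By the
Cauchy--Schwarz inequality, there are at most $J+8\sqrt{JL/b}$ good intervals
in all.

We require $\tilde h=h$ on ${\cal Y}\cup\{0,y_*\}$. For each good interval we
also require $\tilde h=h$ at $c\pm2r$, and $\tilde h^{(i)}(c)=h^{(i)}(c)$ for
$0\le i<6b$. These are $O(|{\cal Y}|+bJ+\sqrt{bJL}\,)$ linear equations for
the coefficients, and $(a_k)$ is a nonnegative solution. By Carath\'eodory's
theorem for cones, there is a nonnegative solution with no more nonzero
entries than there are equations. This defines $\tilde h$.

Fix a good interval and put
\[
H(w)=e^{F'(c)w}\,\frac{h(c+w)}{h(c)},\qquad
\tilde H(w)=e^{F'(c)w}\,\frac{\tilde h(c+w)}{h(c)}.
\]
For real $w$ we have $\log H(w)=F(c)+F'(c)w-F(c+w)\ge0$. Because the interval
is good, $\tilde H(\pm2r)=H(\pm2r)\le e^{2b}$. Both functions are nonnegative
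combinations of real exponentials. For complex $w$ with $|w|\le2r$, convexity
therefore gives $|H(w)|\le H(\operatorname{Re}w)\le e^{2b}$, and likewise for
$\tilde H$. Their difference vanishes to order at least $6b$ at $0$. By the
Schwarz lemma,
\[
|\tilde H(w)-H(w)|\le2e^{2b}2^{-6b}\le e^{-b}\le e^{-b}H(w)
\qquad(-r\le w\le r).
\]
This proves the estimate on $[\gamma,y_*]$.

Finally, let $y\ge y_*$. If $y_*<L$, then $\tilde h(y_*)=h(y_*)=e^{-L}$, so
both $h(y)$ and $\tilde h(y)$ lie in $[0,e^{-L}]$. If $y_*=L$, both lie in
$[h(L)-e^{-L},h(L)]$ by (\ref{tail}).
\end{proof}

\section{The number of free pairs}
In this section and the next, $\kappa$ is fixed and implied constants may
depend on it.

\subsection{The lower bound}
We begin with the construction.

\begin{theorem}\label{lower}
For every $\kappa\ge1$ there is a $c>0$ such that, for all sufficiently large
$n$,
\begin{enumerate}[(i)]
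\item some tree with $n$ nodes and maximum degree at most $35$ has at least
$cn^{2/3}$ disjoint pairs that are $\kappa$-free for both $\TC$ and $\SC$;
\item the same holds for a graph whose only cycle is a triangle, and whose
adjacency matrix is therefore primitive.
\end{enumerate}
\end{theorem}

\begin{proof}
We place branches along a path so that the $j$th branch carries a nonnegative
approximate eigenvector with a prescribed eigenvalue $\theta_j$. The $j$th
pair will compare $p(\theta_{j-1})$ with a fixed multiple of $p(\theta_j)$.
The $\theta_j$ are spaced so that a walk polynomial $p$ can decide all these
comparisons independently.

\medskip\noindent\emph{Step 1: parameters.}
Let $M\ge2$ and $1\le m\le M^2$ be integers. Put $B=\log(40000\kappa)$,
$X=4BM$, and
\[
\gamma_j=\frac{(1-1/M)^j}{100M},\qquad \theta_0=5.5,\qquad
\theta_j=\theta_{j-1}e^{\gamma_j}\qquad(1\le j\le m).
\]
Since $\sum\gamma_j<1/100$, all the $\theta_j$ lie in $[5.5,5.6]$. Put also
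\[
K=600BM^2\,4^{m/M},\qquad \ell=\lceil\log_2(4Ke^{2X})\rceil,\qquad
\eta=2^{-\ell}.
\]
Then
\begin{equation}\label{params}
2X<\ell=O(M),\qquad K\eta\le\tfrac14e^{-2X}.
\end{equation}

\medskip\noindent\emph{Step 2: the graph.}
The \emph{backbone} is a path that starts at a node $o_0$, passes through
nodes $o_1,\dots,o_m$ at intervals of $\ell$ edges, and continues for
$P\ge\ell$ edges beyond $o_m$. For (ii), add two adjacent nodes, both joined
to $o_0$.

Fix $j$, write $\theta=\theta_j$, and let $\xi=\xi_j\in(0,1)$ solve
$\xi+1/\xi=\theta$. Then $1/6<1/\theta<\xi<1/5$. We define a vector $\phi_j$
together with the branch at $o_j$. Put
$\phi_j(x)=\xi^{\operatorname{dist}(x,o_j)}$ at the backbone nodes at distance
less than $\ell$ from $o_j$ and, if $j=m$, at all backbone nodes beyond $o_m$.
If $j=0$ and the triangle is present, give its two new nodes the value
$1/(\theta-1)$. Let $\omega_0<1$ be the sum of the values assigned so far to
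neighbors of $o_j$.

The branch is a caterpillar chosen greedily, as in Shearer's construction
\cite{Sh}. Attach a new path $o_j=x_0,x_1,\dots,x_\ell$, and for
$0\le i\le\ell$ define
\[
\nu_i=\lfloor\theta(1/\xi-\omega_i)\rfloor,\qquad
\rho_i=\theta-\omega_i-\nu_i/\theta,\qquad \omega_{i+1}=1/\rho_i.
\]
By induction, $\omega_i\le1/\xi$, $\nu_i\ge0$ and
$\xi\le\rho_i<\xi+1/\theta<1/2$. Moreover $\nu_0<\theta^2<32$, and for $i\ge1$,
\[
\nu_i\le\theta\Bigl(\frac1\xi-\frac1{\xi+1/\theta}\Bigr)
=\frac1{\xi(\xi+1/\theta)}<\frac{\theta^2}2<16.
\]
Attach $\nu_i$ leaves to $x_i$. Put $\phi_j(x_{i+1})=\rho_i\phi_j(x_i)$ for
$i<\ell$, and give each leaf at $x_i$ the value $\phi_j(x_i)/\theta$. At all
other nodes $\phi_j$ is zero.

The graph obtained by doing this for $j=0,\dots,m$ has maximum degree at most
$35$. The number of its nodes is $P$ plus a quantity that is $O(mM)$ and does
not depend on $P$.

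\medskip\noindent\emph{Step 3: walk counts.}
Let $V_j$ be the support of $\phi_j$. By construction,
$A\phi_j=\theta_j\phi_j$ on $V_j$, except at $x_\ell$ and at no more than two
extreme backbone nodes of $V_j$. At these nodes $A\phi_j$ falls short by at
most $\eta$. Outside $V_j$, the vector $A\phi_j$ is nonzero only at
$o_{j\pm1}$, where it equals $\xi_j^{\ell-1}\le\eta$. Since $\phi_i(o_i)=1$,
we have
\begin{equation}\label{super}
A\phi_j\le\theta_j\phi_j+\eta(\phi_{j-1}+\phi_{j+1}),\qquad
\text{where }\phi_{-1}=\phi_{m+1}={\bf 0}.
\end{equation}
Also $\|\phi_j\|_2\le2$: the branch contributes at most
$\sum_i4^{-i}(1+\nu_i/\theta_j^2)\le8/3$ to the squared norm, and the other
nodes contribute less than $1$.

Let $A_j$ be the adjacency matrix of the subgraph induced by $V_j$. On $V_j$
we have $\phi_j>{\bf 0}$ and $A_j\phi_j\le\theta_j\phi_j$, so
$\|A_j\|_2\le\theta_j$. We also have
$\|\theta_j\phi_j-A_j\phi_j\|_2\le2\eta$. Telescoping gives
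$\|\theta_j^k\phi_j-A_j^k\phi_j\|_2\le k\eta\theta_j^k$. For $x\in V_j$ it
follows that
\begin{equation}\label{walklow}
2\|A^k\ee_x\|_2\ge[A^k\phi_j]_x\ge[A_j^k\phi_j]_x
\ge\theta_j^k\bigl(\phi_j(x)-k\eta\bigr).
\end{equation}

For an upper bound, let $\Phi=\sum_j\phi_j$. Let $T$ be the tridiagonal matrix
with diagonal $\theta_0,\dots,\theta_m$ and off-diagonal entries $\eta$. By
(\ref{super}), $A^i\Phi\le\sum_j[T^i\one]_j\phi_j$. In the expansion of
$[T^i\one]_j$, at most $(2i)^s$ terms have exactly $s$ off-diagonal factors.
Each of them is at most $\eta^s\theta_{j+s}^i$, where indices above $m$ are
read as $m$. Thus
\[
[T^i\one]_j\le\sum_{s\ge0}(2K\eta)^s\theta_{j+s}^i\qquad(i\le K).
\]
Let $\psi$ equal $1$ on the leaves attached in Step 2 and $5$ on all other
nodes. The bounds $\nu_0\le31$ and $\nu_i\le15$ for $i\ge1$ give
$A\psi\le5\psi+26\Phi$. Hence
\[
A^k\one\le A^k\psi\le5^k\psi+26\sum_{i<k}5^{k-1-i}A^i\Phi.
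\]
Since $\sum_{i<k}5^{k-1-i}\theta^i\le2\theta^k$ for $\theta\ge5.5$, we obtain
\begin{equation}\label{walkup}
[A^k\one]_x\le5^{k+1}+52\sum_j\phi_j(x)\sum_{s\ge0}(2K\eta)^s\theta_{j+s}^k
\qquad(k\le K).
\end{equation}

\medskip\noindent\emph{Step 4: the polynomial.}
Given $\sigma\in\{-1,1\}^m$, let $k_j=\lceil(X+\sigma_jB)/\gamma_j\rceil$, so
that
\begin{equation}\label{kj}
X+\sigma_jB\le k_j\gamma_j\le X+\sigma_jB+1.
\end{equation}
As $(1-1/M)^M\ge1/4$, we have $k_j\le K$. Furthermore,
\begin{equation}\label{convex}
(k_{j+1}-k_j)\gamma_{j+1}\ge X-B-(X+B+1)(1-1/M)\ge2B-1\ge1.
\end{equation}
Put $W_0=1$ and $W_j=W_{j-1}e^{k_j\gamma_j}$, and define
\[
p(z)=\sum_{j=1}^ma_jz^{k_j},\qquad
a_j=W_j\theta_j^{-k_j}=W_{j-1}\theta_{j-1}^{-k_j}.
\]
The ratio of term $i+1$ to term $i$ is $(z/\theta_i)^{k_{i+1}-k_i}$. At
$z=\theta_j$ this ratio is at least $e$ for $i<j$ and at most $1/e$ for $i>j$,
by (\ref{convex}) and $\gamma_i\ge\gamma_{i+1}$. Terms $j$ and $j+1$, when
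present, equal $W_j$. Therefore
\[
p(\theta_j)\le\frac{2W_j}{1-1/e}\le4W_j\qquad(0\le j\le m).
\]
Since $W_{j+1}\le e^{2X}W_j$, (\ref{params}) gives
$\sum_s(2K\eta)^sp(\theta_{j+s})\le8W_j$. The smallest exponent is
$k_1\ge100X$, so $p(5)\le(10/11)^{k_1}p(\theta_0)\le4e^{-X}$. Now
(\ref{walkup}) yields
\begin{equation}\label{TCup}
\TC_x(p)\le20e^{-X}+416\sum_j\phi_j(x)W_j.
\end{equation}

\medskip\noindent\emph{Step 5: the pairs.}
For $1\le j\le m$ let $u_j=o_{j-1}$. Let $v_j$ be the backbone node between
$o_{j-1}$ and $o_j$ at distance $\lfloor X/\log(1/\xi_j)\rfloor$ from $o_j$.
This distance lies in $[1,X]$, and $\ell>2X$. Hence
\[
\phi_{j-1}(u_j)=1,\qquad e^{-X}\le\phi_j(v_j)\le6e^{-X},\qquad
\phi_{j-1}(v_j)\le e^{-X},
\]
and all other values $\phi_i(u_j)$ and $\phi_i(v_j)$ are zero. The pairs are
disjoint and do not depend on $\sigma$. From (\ref{kj}), (\ref{TCup}) and
$W_{j-1}\ge1$,
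\[
\TC_{u_j}(p)\le8000\,W_{j-1},\qquad
\TC_{v_j}(p)\le8000\,e^{\sigma_jB}W_{j-1}.
\]
From (\ref{params}), (\ref{walklow}) and (\ref{kj}),
\[
a_j\|A^{k_j}\ee_{u_j}\|_2\ge\tfrac14W_{j-1},\qquad
a_j\|A^{k_j}\ee_{v_j}\|_2\ge\tfrac14e^{-X}W_j
\ge\tfrac14e^{\sigma_jB}W_{j-1}.
\]

Let $\tilde p(z)=\sum_ia_i^2z^{2k_i}$. Then
$\SC_x(\tilde p)=\sum_ia_i^2\|A^{k_i}\ee_x\|_2^2$, and (\ref{l1l2}) gives
\[
a_j\|A^{k_j}\ee_x\|_2\le\SC_x(\tilde p)^{1/2}\le\TC_x(p).
\]
For both $\TC(p)$ and $\SC(\tilde p)^{1/2}$, the ratio of the value at $v_j$
to the value at $u_j$ is thus within a factor $32000$ of $e^{\sigma_jB}$.
Since $e^B=40000\kappa$, the $m$ pairs are $\kappa$-free for both measures.

Finally, take $m=M^2$, with $M$ the integer part of a sufficiently small
constant multiple of $n^{1/3}$. Then $P\ge\ell$ can be chosen so that the
graph has exactly $n$ nodes.
\end{proof}

\subsection{Upper bounds}
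We say that $G$ is \emph{gapped} if every eigenvalue other than
$\pm\lambda_1$ has modulus at most $(1-1/n)\lambda_1$.

\begin{theorem}\label{upper}
Let $\kappa>1$, and let $G$ be a simple, connected, undirected graph with $n$
nodes and diameter $D$. Then
\begin{enumerate}[(i)]
\item $\dim_\kappa^{\TC}(G)=O\bigl(\min\{n^{2/3}\log^2n,\ D\log^3n\}\bigr)$;
\item if $G$ is gapped, $\dim_\kappa^{\TC}(G)=O(\sqrt D\log^3n)$;
\item if $G$ is bipartite, (i) and (ii) also hold for $\dim_\kappa^{\SC}(G)$;
\item if $G$ is bipartite with maximum degree at most $d$, then
$\dim_\kappa^{\SC}(G)=O(n^{2/3})$, with a constant depending on $\kappa$ and
$d$.
\end{enumerate}
\end{theorem}

\begin{proof}
To prove (i)--(iii), we replace an arbitrary walk polynomial $g$ by one that
has few terms, with exponents from a fixed set of polynomial size, and whose
scores agree with those of $g$ to relative error
$\varepsilon=(\kappa-1)/(\kappa+1)$. Put
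\[
b=\lceil\log(10n/\varepsilon)\rceil,\qquad \delta=e^{-b},\qquad
\zeta=n^{-2D-1},\qquad L=\log\frac1{\delta\zeta}=O(D\log n).
\]
Scores are nonnegative and additive in $g$, so we may approximate the even and
odd parts of $g$ separately. On a bipartite graph the odd part contributes
nothing to $\SC$. Assume, then, that $g$ is even or odd and that
$g(\lambda_1)=1$.

\medskip\noindent\emph{Stability.}
Suppose that $p$ has the same parity as $g$ and that
\begin{equation}\label{close}
\bigl|p(|\lambda_j|)-g(|\lambda_j|)\bigr|
\le2\delta\bigl(g(|\lambda_j|)+\zeta\bigr)\qquad\text{for all }j.
\end{equation}
By (\ref{perron}), $\TC_i(g)\ge[g(A){\bf q}_1]_i=q_1(i)\ge\zeta$. Parity, the
spectral theorem and (\ref{l1l2}) now give
\begin{align*}
|\TC_i(p)-\TC_i(g)|&\le\sqrt n\,\|(p(A)-g(A))\ee_i\|_2
\le2\delta\sqrt n\,\bigl(\|g(A)\ee_i\|_2+\zeta\bigr)\\
&\le4\delta\sqrt n\,\TC_i(g)\le\tfrac{\varepsilon}{3}\TC_i(g).
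\end{align*}
If $g$ is even, then $\SC_i(g)=\sum_jq_j(i)^2g(|\lambda_j|)\ge\zeta$, and the
relative error in $\SC_i$ is at most $4\delta\le\varepsilon/3$. We make two
replacements satisfying (\ref{close}). Their combined relative error is at
most $(1+\varepsilon/3)^2-1\le\varepsilon$.

\medskip\noindent\emph{First replacement.}
Define the \emph{type} of an integer $k\ge0$ to be its parity together with
the vector $(\lfloor\min\{ky_j,L\}/\delta\rfloor)_{j=1}^n$, where
$0\cdot\infty=0$. This vector is nondecreasing in $k$, so there are at most
$2(1+nL/\delta)=n^{O(1)}$ types. Let ${\cal K}$ contain one integer of each
type. If $k$ and $k'$ have the same type, then for all $j$,
\[
|e^{-k'y_j}-e^{-ky_j}|\le(e^\delta-1)(e^{-ky_j}+e^{-L})+e^{-L}
\le2\delta(e^{-ky_j}+\zeta).
\]
Write $g$ as a convex combination of the monomials $(z/\lambda_1)^k$, and
replace each $k$ by its representative in ${\cal K}$. The result satisfies
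(\ref{close}), and it again takes the value $1$ at $\lambda_1$.

\medskip\noindent\emph{Second replacement.}
Apply Lemma \ref{sparse} to the new polynomial, with
${\cal Y}=\{y_j:y_j<\gamma\}$. Since $e^{-L}=\delta\zeta$, condition
(\ref{close}) holds for this replacement too. If
$\gamma=\lambda_1^{-2r}/(2r)$, then $J=O(r\log n)$, and the number of terms is
\[
O\bigl(|{\cal Y}|+r\log^2n+\sqrt{rD}\,\log^{3/2}n\bigr).
\]
By Lemma \ref{net}, this is $O(n^{2/3}\log n)$ for
$r=\lceil n^{1/3}/\log n\rceil$, and $O(D\log^2n)$ for $r=D$. If $G$ is
gapped, we may take $\gamma=1/n$. Then ${\cal Y}=\{0\}$ and $J=O(\log n)$, so
there are $O(\sqrt D\log^2n)$ terms.

\medskip\noindent\emph{Counting.}
Let $N$ be the resulting bound on the number of terms, for both parities
together, and suppose that $m$ pairs are $\kappa$-free. Since
$(1-\varepsilon)\kappa=1+\varepsilon$, the approximation preserves the strict
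order within each pair in (\ref{pattern}). There are at most $|{\cal K}|^N$
choices of exponents. For each choice, the $m$ score differences are linear
forms in at most $N$ coefficients. An arrangement of $m$ hyperplanes in
$\mathbb R^N$ has at most $(m+1)^N\le n^N$ regions. Hence
$2^m\le(n|{\cal K}|)^N$, that is, $m=O(N\log n)$. This proves (i)--(iii).

\medskip
To prove (iv), we count by means of Lemma \ref{entropy}. Now let
$\delta=\frac12\log\kappa$, and choose $1\le L=O(n)$ with
$e^{-L}\le\delta d^{-2n}/n$. It suffices to consider even walk polynomials $g$
with $g(\lambda_1)=1$. For these, $e^{-L}\le\delta\,\SC_i(g)$ by
(\ref{perron}). The function
\[
F(y)=\min\{L,\,-\log g(\lambda_1e^{-y})\}
\]
is nondecreasing and concave, with values in $[0,L]$. Put
$\bar y_j=\min\{y_j,L\}$. By (\ref{tail}),
\begin{equation}\label{sandwich}
g(|\lambda_j|)\le e^{-F(\bar y_j)}\le g(|\lambda_j|)+e^{-L}.
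\end{equation}

We assign to $g$ a record that confines each $F(\bar y_j)$ to an interval of
length $\delta$. By the \emph{cost} of a part of the record we mean the
logarithm of the number of its possible values. Let
$s_i=2^i\lceil n^{1/3}\rceil$ for $0\le i\le I=\lceil\log_2\log n\rceil$. For
each $i$, record the class of $F$ on $[2^{-s_i},L]$ given by Lemma
\ref{entropy} with $\Delta=8^i\delta$ and $J=O(s_i)$. The total cost is
\[
\sum_{i=0}^IO\bigl(s_i+\sqrt{s_in/8^i}\,\bigr)=O(n^{2/3}).
\]
This settles all $j$ with $y_j\ge2^{-s_0}$.

Since $\lambda_1\le d$, Lemma \ref{net} shows that only $O(1+n/s)$ indices
have $y_j<2^{-s}$. Thus $O(2^{-i}n^{2/3})$ indices satisfy
$2^{-s_i}\le y_j<2^{-s_{i-1}}$. For each of them, $F(y_j)$ is already confined
to an interval of length $8^i\delta$, and reducing the length to $\delta$
costs $O(i)$. The remaining $O(n^{2/3}/\log n)$ indices have $y_j<2^{-s_I}$
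and cost $O(\log n)$ each. There are therefore $\exp(O(n^{2/3}))$ records.

If $g$ and $\tilde g$ have the same record, then (\ref{sandwich}) gives
\[
\SC_i(\tilde g)\le e^\delta\bigl(\SC_i(g)+e^{-L}\bigr)
\le e^{2\delta}\SC_i(g)=\kappa\,\SC_i(g)
\]
for all $i$, and symmetrically. They cannot order a pair $(u,v)$ in opposite
ways by more than the factor $\kappa$, since that would give
\[
\SC_u(g)>\kappa\,\SC_v(g)\ge\SC_v(\tilde g)>\kappa\,\SC_u(\tilde g)
\ge\SC_u(g).
\]
The $2^m$ sign patterns thus have distinct records, and $m=O(n^{2/3})$.
\end{proof}

For fixed $\kappa>1$ and $d\ge35$, Theorems \ref{lower}(i) and
\ref{upper}(iv) show that the largest value of $\dim_\kappa^{\SC}$ on
connected bipartite graphs with $n$ nodes and maximum degree at most $d$ is
$\Theta(n^{2/3})$.

\section{The spectral gap, triangles, and the margin}

\subsection{The case of a large spectral gap}
By Theorem \ref{upper}(ii), a relative gap of $1/n$ reduces the exponent to at
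most $1/2$. A much larger gap reduces it no further.

\begin{theorem}\label{gap}
Fix $\kappa\ge1$. For all sufficiently large $n$ there is a graph with $n$
nodes, with $\lambda_1\ge n/2$ and $|\lambda_j|\le36$ for $j\ge2$, that has
$\Omega(\sqrt n)$ pairs which are $\kappa$-free for both $\TC$ and $\SC$.
There is also a gapped tree with $n$ nodes and $\Omega(\sqrt n)$ such pairs.
\end{theorem}

\begin{proof}
Use the tree in the proof of Theorem \ref{lower} with $m=M$, so that
$K=O(M^2)$, and take $P=\max\{\ell,\lceil K\rceil\}$. Let $M$ be the integer
part of a small constant multiple of $\sqrt n$, so that the tree has at most
$n/2$ nodes. Form a clique from the last backbone node and the remaining
nodes. Then $\lambda_1\ge n/2$. The adjacency matrix of the tree has norm at
most $35$, so Weyl's inequalities give $|\lambda_j|\le36$ for $j\ge2$.

No walk of length at most $K$ from $u_j$ or $v_j$ reaches the clique, and
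neither does a closed walk of length at most $2K$. The scores $\TC(p)$ and
$\SC(\tilde p)$ at these nodes are unchanged, so the pairs remain free by
Lemma \ref{closure}.

For the second assertion, attach the remaining nodes as leaves of the last
backbone node instead. Then $\lambda_1=-\lambda_n\ge\sqrt{n/2}$, and the other
eigenvalues have modulus at most $35$.
\end{proof}

\subsection{The case of one triangle}
The upper bounds for subgraph centrality assume that $G$ is bipartite. One
additional edge is enough to make the number of free pairs linear.

\begin{theorem}\label{triangle}
Fix $\kappa\ge1$. For all sufficiently large $n$ there is a graph $G$ with $n$
nodes, maximum degree $5$, and $\dim_\kappa^{\SC}(G)\ge n/2-O(\log n)$. It
contains exactly one triangle, and deleting an edge of that triangle leaves a
connected bipartite graph.
\end{theorem}

\begin{proof}
Let $r$ be the least integer with $4^r\ge300\kappa n$, and let
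$H=\lfloor(n-3-r)/2\rfloor$. Attach two branches to a node $o$ of a triangle.
The first is a path $u_1,\dots,u_H$, with $u_d$ at distance $d$ from $o$. The
second is a chain of $r$ four-cycles, glued at opposite corners and followed
by a path. For $2r\le d\le H$ it has a single node $v_d$ at distance $d$ from
$o$. This uses $3+r+2H$ nodes. If one node remains, append it to the first
branch.

Closed walks of odd length at $x$ correspond to walks between the two lifts of
$x$ in the bipartite double cover of $G$. The cover is a hexagon with a copy
of both branches at each of two opposite nodes. For $x\in\{u_d,v_d\}$, every
simple path between the lifts of $x$ has length $2d+3$. The number $\pi_x$ of
these paths is $2$ for $x=u_d$ and $2\cdot4^r$ for $x=v_d$.

Every walk between the lifts arises from such a path by inserting a closed
walk at each of its $2d+4\le n$ nodes. Closed walks in the cover have even
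length, and at most $25^i$ of length $2i$ start at any node. With
$\tau=3\kappa4^{-r}\le1/(100n)$, we get
\begin{equation}\label{loops}
\sum_{i\ge0}\tau^i[A^{2d+3+2i}]_{xx}\le\pi_x(1-25\tau)^{-n}\le2\pi_x.
\end{equation}

Given signs $\sigma_d$ for $2r\le d<H$, let
$p(z)=\sum_{d=2r}^Ha_dz^{2d+3}$, where $a_{2r}=1$ and
$a_{d+1}/a_d=(3\kappa)^{\sigma_d}4^{-r}\le\tau$. At $x\in\{u_d,v_d\}$ the
terms of degree less than $2d+3$ contribute nothing. So (\ref{loops}) gives
$\pi_xa_d\le\SC_x(p)\le2\pi_xa_d$. The ratio
$\SC_{v_{d+1}}(p)/\SC_{u_d}(p)$ is therefore within a factor $2$ of
$(3\kappa)^{\sigma_d}$, and the $H-2r$ pairs $(u_d,v_{d+1})$ are
$\kappa$-free.
\end{proof}

\subsection{The case $\kappa=1$}
The assumption $\kappa>1$ in Theorem \ref{upper}(i) is also needed.

\begin{proposition}\label{nomargin}
For every even $n\ge12$ there is a graph $G$ with $n$ nodes and diameter $3$
in which some $n/2-1$ nodes appear in every possible order among the limit
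rankings by total communicability. In particular,
$\dim_1^{\TC}(G)\ge n/2-2$.
\end{proposition}

\begin{proof}
Write $n=2m+4$. Let $G'$ consist of a triangle and a cycle of length $2m+1$
that share one node $o$. Obtain $G$ by joining a new node $v$ to every node of
$G'$ except $o$. With ${\bf s}=\one+\ee_v$ and $\theta=2m-2>4$, we have
$A{\bf s}=4\cdot\one+\theta\ee_v$, and so
$(\theta I-A){\bf s}=(\theta-4)\one$. Hence $\lambda_1<\theta$, and
$f(z)=1/(\theta-z)$ gives all nodes of $G'$ the same total communicability.

Let ${\cal W}$ be the space of vectors $p(A)\one$ with $p$ a real polynomial.
It contains $\one$ and ${\bf s}$, hence $\ee_v$, and hence
$\ee_o=\one-\ee_v-A\ee_v$. Let $A'$ be the adjacency matrix of $G'$, padded
with zeros. On vectors that vanish at $v$, the results of applying $A$ and
$A'$ differ by a multiple of $\ee_v$. Thus $(A')^k\ee_o\in{\cal W}$ for all
$k$.

Let $o=x_0,x_1,\dots,x_m$ be consecutive nodes of the long cycle. Restricted
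to these nodes, the vectors $(A')^k\ee_o$ with $0\le k\le m$ form a triangular
matrix with nonzero diagonal. So $p(A)\one$ can take arbitrary values there.
For small $\delta>0$ the function $f+\delta p$ belongs to $\PP$, and at $t=1$
it orders $x_0,\dots,x_m$ as $p$ does. By Lemma \ref{closure}, every strict
order of these nodes also occurs in a limit ranking. The pairs
$(x_{i-1},x_i)$ are then $1$-free.
\end{proof}

By Theorem \ref{upper}(i), the same graph has only $O(\log^3n)$ pairs that are
$\kappa$-free for $\TC$ once $\kappa>1$ is fixed.

\section{Discussion}
Table \ref{summary} collects the bounds. By Lemma \ref{closure} they describe
the whole family of measures $f(tA)$ with $f\in\PP$ and $0<t<t^*$, as well as
the limits.

\begin{table}[ht]
\centering
\caption{Largest number of $\kappa$-free pairs on simple connected graphs with
$n$ nodes, for fixed $\kappa>1$.}
\label{summary}
\medskip
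\begin{tabular}{|l|l|cc|}\hline
Measure & Graphs & Lower bound & Upper bound\\ \hline
$\TC$ & all & $\Omega(n^{2/3})$ & $O(n^{2/3}\log^2n)$\\
$\TC$ & gapped & $\Omega(n^{1/2})$ & $O(n^{1/2}\log^3n)$\\
$\SC$ & bipartite, degrees at most $35$ & $\Omega(n^{2/3})$ & $O(n^{2/3})$\\
$\SC$ & bipartite & $\Omega(n^{2/3})$ & $O(n^{2/3}\log^2n)$\\
$\SC$ & bipartite and gapped & $\Omega(n^{1/2})$ & $O(n^{1/2}\log^3n)$\\
$\SC$ & all & $n/2-O(\log n)$ & $n-1$\\ \hline
\end{tabular}
\end{table}

The exponent $2/3$ has an informal explanation, in which we ignore logarithms.
The scores depend on $f$ through a concave function of
$y=\log(\lambda_1/|\lambda|)$, and connectivity limits the relevant range of
that function to about $n$. Across $J$ dyadic scales of $y$, such a function
has about $\sqrt{nJ}$ independently adjustable features. A graph can detect a
feature only if it has an eigenvalue there, and only about $n/J$ eigenvalues
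can have $y<2^{-J}$. The two quantities balance at $J=n^{1/3}$. A spectral gap
removes all but logarithmically many scales, which leaves $\sqrt n$.

Odd closed walks behave differently. Their number can be zero for many lengths,
through cancellation between positive and negative eigenvalues. In Theorem
\ref{triangle} this allows nodes at different distances from the triangle to
respond to different coefficients of $f$.

The lower bounds are worst-case statements. Their graphs have large diameter,
and the functions are adapted to the graph. For total communicability a large
diameter is unavoidable: by Theorem \ref{upper}(i), a network of diameter
$O(\log n)$ has only $O(\log^4n)$ free pairs for fixed $\kappa>1$, however the
walks are weighted.

\section{Related work}
Centralities defined by general power series were proposed by Rodr\'iguez,
Estrada and Guti\'errez \cite{REG} and by Estrada and Higham \cite{EH}. The
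classes $\PP$, $\PP_\infty$ and $\PP^\infty$ and the limits (\ref{BKlimit})
are due to Benzi and Klymko \cite{BK}.

Deniskin and Benzi \cite{DB} fixed $f$ and varied $t$. They proved that two
non-cospectral nodes of an undirected graph tie at no more than $n-1$
parameter values, for both exponential and resolvent subgraph centrality. Each
of these families thus produces $O(n^3)$ rankings and can order only
$O(\log n)$ pairs independently. They also remark on the difficulty of
obtaining quantitative bounds for a general admissible $f$. For PageRank,
Bressan and Peserico \cite{BP} constructed, for every $k$, a directed graph
whose top $k$ nodes take all $k!$ orders as the damping factor varies in a
small interval.

The closest work in which $f$ itself varies is that of Horton, Kloster and
Sullivan \cite{HKS}, which builds on an example of Kloster, Kr\'al' and
Sullivan \cite{KKS}. They ask when some $f\in\PP$ gives equal subgraph
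centrality to nodes with different closed-walk counts, and they relate this to
positive solutions of a linear system. Proposition \ref{nomargin} starts from
a tie of the same kind. We know of no earlier estimate of the number of
comparisons that the class $\PP$ can control with a margin.

Several of our tools are borrowed. Shearer \cite{Sh} used greedily chosen
caterpillars to approximate a prescribed spectral radius. Deleting a net to
lower the spectral radius comes from \cite{JTYZZ}, and the entropy bound for
convex functions from \cite{Br}. Matching moments by Carath\'eodory's theorem
is a standard device for mixtures; see, e.g., \cite{GV}. Gao, Li and Wellner
\cite{GLW} bounded the entropy of Laplace transforms of probability measures
with respect to additive error. Our setting needs relative error over an
exponentially large range, which is the source of the term $\sqrt{bJL}$ in
Lemma \ref{sparse}.

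\section{Conclusions}
The hypothesis on $f$ in the eigenvector limit theorem of \cite{BK} is
necessary, and without it a single graph can have $2^{\Omega(n^{2/3})}$
decisively different limit rankings. For a fixed margin $\kappa>1$, the
largest number of independent comparisons is $n^{2/3}$ up to logarithmic
factors for total communicability, and up to constant factors for subgraph
centrality on bipartite graphs with degrees at most $35$. The exponent becomes
$1/2$ for total communicability on gapped graphs, and $1$ for subgraph
centrality on general graphs.

We have not determined whether the logarithmic factors in Table \ref{summary}
are needed. Our upper bounds use both the symmetry of $A$ and the absence of
edge weights, so they say nothing about directed or weighted networks.

\begin{thebibliography}{99}

\bibitem{BK13} M.~Benzi and C.~Klymko, \emph{Total communicability as a
centrality measure}, J. Complex Netw., 1 (2013), pp.~124--149.

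\bibitem{BK} M.~Benzi and C.~Klymko, \emph{On the limiting behavior of
parameter-dependent network centrality measures}, SIAM J. Matrix Anal. Appl.,
36 (2015), pp.~686--706; arXiv:1312.6722.

\bibitem{BP} M.~Bressan and E.~Peserico, \emph{Choose the damping, choose the
ranking?}, J. Discrete Algorithms, 8 (2010), pp.~199--213.

\bibitem{Br} E.~M.~Bronshtein, \emph{$\varepsilon$-entropy of convex sets and
functions}, Siberian Math. J., 17 (1976), pp.~393--398.

\bibitem{DB} N.~Deniskin and M.~Benzi, \emph{New results and open problems on
subgraph centrality}, arXiv:2111.06944, 2021.

\bibitem{EH} E.~Estrada and D.~J.~Higham, \emph{Network properties revealed
through matrix functions}, SIAM Rev., 52 (2010), pp.~696--714.

\bibitem{ER} E.~Estrada and J.~A.~Rodr\'iguez-Vel\'azquez, \emph{Subgraph
centrality in complex networks}, Phys. Rev. E, 71 (2005), 056103.

\bibitem{GLW} F.~Gao, W.~V.~Li, and J.~A.~Wellner, \emph{How many Laplace
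transforms of probability measures are there?}, Proc. Amer. Math. Soc., 138
(2010), pp.~4331--4344.

\bibitem{GV} S.~Ghosal and A.~W.~van der Vaart, \emph{Entropies and rates of
convergence for maximum likelihood and Bayes estimation for mixtures of normal
densities}, Ann. Statist., 29 (2001), pp.~1233--1263.

\bibitem{HKS} E.~Horton, K.~Kloster, and B.~D.~Sullivan, \emph{Subgraph
centrality and walk-regularity}, Linear Algebra Appl., 570 (2019),
pp.~225--244.

\bibitem{JTYZZ} Z.~Jiang, J.~Tidor, Y.~Yao, S.~Zhang, and Y.~Zhao,
\emph{Equiangular lines with a fixed angle}, Ann. of Math. (2), 194 (2021),
pp.~729--743; arXiv:1907.12466.

\bibitem{Katz} L.~Katz, \emph{A new status index derived from sociometric
analysis}, Psychometrika, 18 (1953), pp.~39--43.

\bibitem{KS} M.~J.~Kearns and R.~E.~Schapire, \emph{Efficient
distribution-free learning of probabilistic concepts}, J. Comput. System Sci.,
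48 (1994), pp.~464--497.

\bibitem{KKS} K.~Kloster, D.~Kr\'al', and B.~D.~Sullivan, \emph{Walk entropy
and walk-regularity}, Linear Algebra Appl., 546 (2018), pp.~115--121.

\bibitem{REG} J.~A.~Rodr\'iguez, E.~Estrada, and A.~Guti\'errez,
\emph{Functional centrality in graphs}, Linear Multilinear Algebra, 55 (2007),
pp.~293--302.

\bibitem{Sh} J.~B.~Shearer, \emph{On the distribution of the maximum
eigenvalue of graphs}, Linear Algebra Appl., 114/115 (1989), pp.~17--20.

\end{thebibliography}

\end{document}
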